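# How Much Explanation Is in Attention? A Sharp Threshold for Deep Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention maps are often displayed as explanations, and as often dismissed. How well can they predict a post-hoc explanation? We answer this question for transformers of any depth, with arbitrary weights and feed-forward blocks. Consider $T$ tokens, $L$ layers and $K$ heads, and set $W=K(d_{\rm att}+1)(d_{\rm out}+1)$. We prove that the optimal worst-case loss for predicting the gradient explanations of $m$ outputs from the attention maps alone is
$$(1+o(1))\min\{\log T,\ L\log(W^2T/m)\}$$
nats per output, against $\log T$ without the maps. On one side of the resulting threshold, attention reveals part of the explanation in every model. On the other side, it can reveal essentially nothing. Under a Lipschitz condition, we prove a corresponding law for LIME.

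## 1. Introduction

A transformer (Vaswani et al., 2017) moves information between tokens only through attention. This suggests that its attention maps should show which tokens each prediction depends on. Jain and Wallace (2019) found that attention often disagrees with gradient and erasure scores, and Wiegreffe and Pinter (2019) disputed their conclusions.

Lopardo, Precioso and Garreau (2024) studied the question mathematically. They computed the gradient of a one-layer classifier and observed that it combines the attention weights with parameters that the maps do not display. They concluded in favor of post-hoc methods and left deep models open. Such a formula shows that attention *differs* from the explanation. It does not say how much of the explanation could be recovered by a better reading of the maps.

In this paper, we determine that amount. A *reader* sees all attention maps, and no parameter or activation. It must predict the tokens to which a post-hoc method attributes each of $m$ outputs. For gradients, the best reader has worst-case loss $(1+o(1))H$ per output, where
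$$H:=\min\{\log T,\ L\log(W^2T/m)\}. \tag{1}$$
This holds as $W,T\to\infty$, uniformly in the depth, the shape of the heads and the number of outputs.

When all positions are explained, the threshold is therefore $T\approx W^{2L}$. For much longer documents, no choice of weights can hide the explanation from the attention maps. For shorter ones, no way of reading the maps is reliable.

**Summary of the paper.** Section 2 defines the model. Section 3 defines readers and shows that heat maps cannot succeed on their own. Section 4 contains the two halves of the main result (Theorems 4.1 and 4.3). Section 5 treats LIME (Theorem 5.1). Limitations are discussed in Section 6, and Section 7 concludes. All proofs are in the Appendix.

### 1.1. Related work

**The debate.** Brunner et al. (2020) show that different attention weights can produce the same head output. Wen et al. (2023) show that very different attention patterns solve the same formal-language task. Proposed corrections to raw attention include rollout and flow (Abnar and Zuidema, 2020) and weighting by value norms (Kobayashi et al., 2020). Wang et al. (2026) report that attention agrees with relevance propagation much better in one-layer models than in deep ones.

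**Mathematical results.** The closest result to ours is the one-layer gradient formula of Lopardo et al. (2024), which our Lemma B.1 propagates through depth. Related expansions in terms of attention matrices appear in Elhage et al. (2021) and Young (2026). Hahn and Rofin (2024) bound token influence in terms of parameter norms. Konda (2026) and Kim and Kim (2026) study the opposite direction, from the input-output function to the attention parameters. We know of no earlier guarantee that the maps of a deep transformer with unrestricted weights predict a post-hoc explanation.

**Origin of the tools.** Bounding the span of products of matrix entries is due to Shoup and Smolensky (1997); see also Rónyai et al. (2001) and Kumar and Volk (2019). We turn such a bound into a universal predictor in the sense of Shtarkov (1987), using the projection argument of Nayak (1999).

Our construction uses the sets of Behrend (1946) and the graphs of Ruzsa and Szemerédi (1978). Induced matchings were applied to shared communication channels by Birk et al. (1993) and Alon et al. (2012). Switching networks were implemented with positional attention by Back de Luca et al. (2024). The question itself resembles that of oblivious memory (Goldreich and Ostrovsky, 1996), with attention as the access pattern.

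## 2. Attention-based model

We write $[n]:=\{1,\dots,n\}$. Logarithms are natural, and $C$ denotes an absolute constant.

### 2.1. General description

A document is a sequence of embeddings $e_1,\dots,e_T\in\mathbb R^{d_e}$, with $T\ge2$. Token $s$ starts in state $x_s^0=e_s$. In layer $\ell\in[L]$, its new state $x_s^\ell$ is a function of $x_s^{\ell-1}$ and of its $K$ head outputs. The prediction $f_s\in\mathbb R$ at position $s$ is a function of $x_s^L$.

### 2.2. Attention

In each head, the query $q_t\in\mathbb R^{d_{\rm att}}$, key $k_t\in\mathbb R^{d_{\rm att}}$ and value $v_t\in\mathbb R^{d_{\rm out}}$ are functions of $x_t^{\ell-1}$. The attention weights and the head output are
$$\alpha_{s,t}:=\frac{\exp(q_s^\top k_t/\sqrt{d_{\rm att}}+b_{s,t})}{\sum_u\exp(q_s^\top k_u/\sqrt{d_{\rm att}}+b_{s,u})},\qquad \tilde v_s:=\sum_t\alpha_{s,t}v_t .$$
The fixed biases $b_{s,t}\in\mathbb R\cup\{-\infty\}$ encode positional terms and masks. Each row has at least one finite entry. We write $A$ for the collection of the $LK$ attention matrices on the document.

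All token-wise functions above are **arbitrary $C^1$ maps**. They may depend on the layer, head and position, and the states may have any dimension. This covers skip connections, layer normalization, rotary encodings and feed-forward blocks of any size. We set
$$W:=K(d_{\rm att}+1)(d_{\rm out}+1),\qquad W_0:=Kd_{\rm out}.$$

## 3. Attention-based explanations

Fix a set $I\subseteq[T]$ of $m$ outputs. A post-hoc explanation gives each $s\in I$ a probability vector $p_s$ on the tokens. For example, if $f_s=e_{\pi(s)}$, then $p_s$ is the point mass at $\pi(s)$.

A **reader** maps $A$ to a probability distribution $Q_A$ on $[T]^I$. Its loss is
$$\frac1m\,\mathrm{KL}\Big(\bigotimes_{s\in I}p_s\ \Big\|\ Q_A\Big). \tag{2}$$
For point masses, this equals $-\frac1m\log Q_A(\pi)$.

The uniform distribution has loss at most $\log T$. A reader that ignores $A$ cannot guarantee less, since one masked layer can implement any map $\pi$.

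Head averages, head maxima, rollout and flow all return a *heat map*: after normalization, one probability vector per output. They are the readers for which $Q_A$ is a product. Such readers fail on very small models.

**Proposition 3.1 (Heat maps fail).** *Let $T$ be a power of two, $I=[T]$, $L=K=2$ and $d_e=d_{\rm att}=d_{\rm out}=1$. Every product reader has loss at least $\log T$ on some model with $f_s=e_{\pi(s)}$, where $\pi$ is a permutation.*

The proof is in Appendix A. We will see that, for models of the same size, a general reader has bounded loss.

## 4. Gradient-based explanations

### 4.1. Methods

Choose matrices $U_t\in\mathbb R^{d_e\times n}$, which we call probes, and define
$$p_s(t):=\frac{\|U_t^\top\nabla_{e_t}f_s\|^2}{\sum_u\|U_u^\top\nabla_{e_u}f_s\|^2}. \tag{3}$$
We set $p_s=0$ if the denominator vanishes. Gradient$\times$Input corresponds to $U_t=e_t$ and the averaged gradient to $U_t=\mathbf 1/d_e$, both with $n=1$. The Euclidean gradient norm corresponds to $U_t=\mathrm{Id}$, with $n=d_e$.

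### 4.2. What attention must reveal

**Theorem 4.1 (Attention predicts gradients).** *Set $\Gamma:=n\,8^{L+1}(W^2T/m)^L$. There is a reader such that, for every model, document and choice of probes,*
$$\prod_{s\in I}p_s(t_s)\le\Gamma^m\,Q_A\big((t_s)_{s\in I}\big)\qquad\text{for all }(t_s)_{s\in I}\in[T]^I .$$
*In particular, its loss is at most $\log\Gamma$ whenever no $p_s$ vanishes.*

Theorem 4.1 is proved in Appendix B. Three points deserve comment.

(i) **No parameter norm appears.** Attention may be arbitrarily sharp and depend on the content. The gradient includes the paths through keys and queries.

(ii) **For $m=T$, the loss does not depend on $T$.** It is at most $2L\log W+(L+1)\log 8+\log n$.

(iii) **The maps leave few candidate explanations.** Given $A$, at most $(\Gamma/\gamma)^m$ of the $T^m$ maps $\pi$ satisfy $\min_s p_s(\pi(s))\ge\gamma$ in some model with these attention maps.

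A few sampled attributions turn the reader into an ordinary heat map.

**Corollary 4.2 (Calibrated heat maps).** *Assume that no $p_s$, $s\in[T]$, vanishes, and let $m\in[T]$. A randomized procedure can observe $A$ and one sample $t_s\sim p_s$ at each of fewer than $m$ positions, and return probability vectors $\hat p_s$ for $T-m+1$ other positions, so that the average of $\mathrm{KL}(p_s\|\hat p_s)$ has expectation at most $\log\Gamma$.*

### 4.3. What attention can hide

**Theorem 4.3 (Same attention, many gradients).** *Let $T$ and $m$ be powers of two and let $d_{\rm att}\ge2$. There are attention maps $A$ and a set $\mathcal P$ of injections $I\to[T]$ with*
$$\frac1m\log|\mathcal P|\ge\Big(1-\frac{C}{\sqrt{\log\min(W,T)}}\Big)H$$
*and the following property. For each $\pi\in\mathcal P$, some model with $d_e=1$ and affine token-wise maps has attention maps $A$ on the document $e\equiv1$, and satisfies there $\partial f_s/\partial e_t=\mathbf 1_{t=\pi(s)}$ for all $s\in I$ and $t\in[T]$.*

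The proof is in Appendix C. Let $\mathcal R$ be the infimum over readers of the worst-case loss (2) for Gradient$\times$Input. The worst case is over all models of the given shape and all documents on which no $p_s$, $s\in I$, vanishes.

Every reader gives some $\pi\in\mathcal P$ probability at most $1/|\mathcal P|$. In the other direction, we can use the better of the uniform reader and that of Theorem 4.1. Since $(L+1)\log8\le6L$, we obtain our main result.

**Corollary 4.4 (The value of attention).** *Under the assumptions of Theorem 4.3,*
$$\Big(1-\frac{C}{\sqrt{\log\min(W,T)}}\Big)H\ \le\ \mathcal R\ \le\ \Big(1+\frac3{\log W}\Big)H .$$

We draw three consequences.

(i) **For a single prediction, attention guarantees essentially nothing**, since $H=\log T$ when $m=1$. This extends the verdict of Lopardo et al. (2024) to every reader. The verdict changes around $m=W^2T^{1-1/L}$.

(ii) **The key and value dimensions multiply.** A head outputs $d_{\rm out}$ numbers, yet its gradient has about $d_{\rm att}d_{\rm out}$ usable channels.

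(iii) **The split into heads does not matter to leading order.** One large head hides as much as many small heads with the same $W$.

## 5. Perturbation-based explanations: the case of LIME

### 5.1. Background on LIME

We treat each position as a feature. Let $\bar e_t$ be the embedding of the replacement token at position $t$. For a mask $z\in[0,1]^T$, run the model on the embeddings $z_te_t+(1-z_t)\bar e_t$. Call $F(z)\in\mathbb R^T$ its outputs and $A(z)$ its attention maps.

LIME for text (Ribeiro et al., 2016) draws a number uniformly in $[T]$, masks a uniform set of that size, and regresses $F_s(z)$ on $z\in\{0,1\}^T$ with an intercept. We take the unregularized, large-sample, large-bandwidth limit of Mardaoui and Garreau (2021). Let $\beta_{s,t}$ be the coefficients, centered so that $\sum_t\beta_{s,t}=0$. The limit formula used by Lopardo et al. (2024) is centered in the same way.

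A map $\pi:[T]\to[T]$ is a **$\rho$-rationale** if $|\beta_{s,\pi(s)}|\ge\rho$ for every $s$.

### 5.2. Predicting LIME from attention

**Theorem 5.1 (Attention predicts LIME).** *Let $0<\rho\le\Lambda$ and $N:=\lceil(20\Lambda^2\rho^{-2}\log T)^2\rceil$.*

*(a) From the function $z\mapsto A(z)$ alone, one can form a distribution $Q$ on $[T]^T$ with the following property. If $F$ is $\Lambda$-Lipschitz for the Euclidean norms, then every $\rho$-rationale satisfies*
$$-\frac1T\log Q(\pi)\le2L\log W_0+(L+2)\log(16N).$$

*(b) If one observes only $N$ suitably drawn random masks and their attention maps, the same bound holds in expectation with $W$ in place of $W_0$.*

*(c) Let $T$ be a power of two and $W_0\ge2$. For every rule that forms $Q$ from $z\mapsto A(z)$, there are a model and a document with $F$ being $1$-Lipschitz, and a $\frac12$-rationale $\pi$, such that*
$$-\frac1T\log Q(\pi)\ge\Big(1-\frac C{\sqrt{\log\min(W_0,T)}}\Big)\min\{\log T,\ 2L\log W_0\}.$$

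Theorem 5.1 is proved in Appendix D. We add two comments.

(i) **The threshold for LIME is $T\approx W_0^{2L}$.** For $\Lambda\ge1$ and $\rho\le\frac12$, part (c) matches the better of (a) and the uniform distribution to leading order, provided $\log N=o(\log W_0)$. Observing how attention responds to perturbations removes the factor $d_{\rm att}$.

(ii) **The Lipschitz condition cannot be dropped.** One uniform head with values $2^{-t}z_t$ sends the whole binary mask to every token. A smooth readout can then return $z_{\pi(s)}$ for any $\pi$. With unrestricted token-wise maps, attention therefore constrains gradients but not LIME.

## 6. Limitations

Our results concern the worst case over models. They do not describe the models that training selects. The constructions also use freely chosen positional biases.

The positive half is informative only for very long documents or narrow heads. Current architectures have $W^{2L}$ far above their context length, which places them on the negative side of the threshold.

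Our reader uses a projection in a space of exponential dimension, and we do not claim an efficient algorithm. It also needs the exact attention maps. Without norm bounds this is unavoidable: two almost uniform heads can encode any permutation in their difference, which large weights can then amplify.

## 7. Conclusion and future work

We determined, to leading order, how much of a gradient explanation can be predicted from attention in a transformer of any depth. We obtained the corresponding law for LIME under a Lipschitz condition. When the information is guaranteed to be present, it lies in the dependence between the explanations of different outputs, which a heat map discards.

Two questions remain. Can a polynomial-time reader achieve loss $O(L\log W)$? And do trained models behave as if $W$ were much smaller than its nominal value?

# Appendix

**Organization of the Appendix.** Sections A to D prove the results in their order of appearance. The only nonelementary result we use is Behrend's theorem, stated in Section C.

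## A. Proof of Proposition 3.1

Identify $[T]$ with $\mathbb F_2^k$ and set $\Phi_{s,t}:=(-1)^{s\cdot t}$. In each layer, let all keys vanish and let both heads use the scalar state $y_t$ as value. Give the heads biases $0$ and $\log(2+\Phi_{s,t})$. Token $s$ can then compute
$$(\Phi y)_s=\Big(\sum_t(2+\Phi_{s,t})\Big)\tilde v_s^{(2)}-2T\,\tilde v_s^{(1)}.$$

For $c\in\mathbb F_2^k$, let $D_c:=\mathrm{diag}((-1)^{c\cdot s})$. Let the first layer apply $D_c\Phi$ and the second $\Phi/T$. Orthogonality of characters gives $f_s=e_{s+c}$.

The attention maps do not depend on $c$, so neither does the heat map $\hat p$. By Jensen's inequality, its loss averaged over $c$ is $-T^{-2}\sum_{s,t}\log\hat p_s(t)\ge\log T$. ∎

## B. Proof of Theorem 4.1

**Outline.** Once $A$ is fixed, the gradients are polynomials in unknown token-wise coefficients. The tensor product of $m$ gradients then lies in a small subspace determined by $A$. The reader is the normalized diagonal of the projector onto that subspace.

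**Preliminaries.** Fix integers $w,\nu\ge1$. Put $w_0=n$, $w_1=\dots=w_L=w$ and $w_{L+1}=1$. Put $T_b=T$ for $b\le L$ and $T_{L+1}=m$. Consider variables $\theta$ divided into classes $(a,b)$, for $0\le a<b\le L+1$, where class $(a,b)$ has at most
$$N_{a,b}:=\nu\,T_b\,w_aw_b$$
variables.

A *chain monomial* is a product of one variable from each of the classes $(0,a_1),(a_1,a_2),\dots,(a_k,L+1)$, for some $k\ge0$ and $0<a_1<\dots<a_k\le L$. A *$(w,\nu)$-chain matrix* has rows indexed by $I$ and columns indexed by $[T]\times[n]$, and its entries are real linear combinations of chain monomials.

**Lemma B.1 (Gradient at any depth).** *There is a $(W,1)$-chain matrix $J_A(\theta)$, determined by $A$, with the following property. For every model, document and probes with attention maps $A$, the matrix $(U_t^\top\nabla_{e_t}f_s)_{s,t}$ equals $J_A(\theta)$ for some real $\theta$.*

*Proof.* Perturb $e_t$ into $e_t+U_t\zeta_t$, and write $\mathrm d$ for the differential at $\zeta=0$. In any head,
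$$\mathrm d\tilde v_s=\sum_t\alpha_{s,t}\,\mathrm dv_t+\frac1{\sqrt{d_{\rm att}}}\sum_t\alpha_{s,t}(v_t-\tilde v_s)\big(q_s^\top\mathrm dk_t+k_t^\top\mathrm dq_s\big).$$
At the given document, $\mathrm d\tilde v_s$ is therefore a linear function of $\mathrm dq_s$ and of
$$\sum_t\alpha_{s,t}\big(\mathrm dv_t,\ \mathrm dk_t,\ v_t\,\mathrm dk_t^\top\big).$$
The triple in parentheses has fewer than $(d_{\rm att}+1)(d_{\rm out}+1)$ coordinates. In layer $b$, it is a linear function of $\mathrm dx_t^{b-1}$.

Concatenate these triples over the heads and pad with zeros to get $\mu_t^b\in\mathbb R^W$. Let $i(c)$ be the head that owns coordinate $c$. Define
$$r_s^0:=\zeta_s,\qquad r^b_{s,c}:=\sum_t\alpha^{(b,i(c))}_{s,t}\mu^b_{t,c}. \tag{4}$$
By induction on $b$, the differential $\mathrm dx_s^b$ is a linear function of $r_s^0,\dots,r_s^b$. Hence there are real matrices $\Theta_t^{a,b}$ of size $w_b\times w_a$, with $w=W$, such that
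$$\mu_t^b=\sum_{a<b}\Theta_t^{a,b}r_t^a,\qquad \mathrm df_s=\sum_{a\le L}\Theta_s^{a,L+1}r_s^a\quad(s\in I). \tag{5}$$

Now regard the entries of the matrices $\Theta_t^{a,b}$ as free variables of class $(a,b)$. Expanding (4) and (5) expresses the coefficients of $\mathrm df_s$ as linear combinations of chain monomials. The coefficients of these combinations depend only on $A$. ∎

**Lemma B.2 (Universal distribution).** *Let $J$ be a $(w,\nu)$-chain matrix. Set $p_s^\theta(t):=\|J_{s,t}(\theta)\|^2/\|J_s(\theta)\|^2$, and $p_s^\theta:=0$ if the row $J_s(\theta)$ vanishes. There is a distribution $Q$ on $[T]^I$ such that, for all $\theta$ and all $\mathbf t=(t_s)_{s\in I}$,*
$$\prod_{s\in I}p_s^\theta(t_s)\le\big[n(8\nu)^{L+1}(w^2T/m)^L\big]^m\,Q(\mathbf t).$$

*Proof.* We first bound the number $D$ of monomials that are products of $m$ chain monomials. Give each variable of class $(a,b)$ the weight
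$$x_{a,b}:=2^{a-b}m/N_{a,b}\le1/2,$$
and extend weights multiplicatively. A chain monomial with $k$ intermediate indices has weight
$$\frac{2^{-(L+1)}}{n\,\nu^{k+1}(w^2T/m)^k}\ \ge\ \omega:=\frac1{n(2\nu)^{L+1}(w^2T/m)^L}.$$
Since $(1-x)^{-1}\le4^x$ on $[0,1/2]$, the total weight of all monomials is at most
$$\prod_{a<b}(1-x_{a,b})^{-N_{a,b}}\le4^{\,m\sum_{a<b}2^{a-b}}\le4^{m(L+1)}.$$
Therefore $D\le(4^{L+1}/\omega)^m$, which is the factor in the statement.

Next, expand the tensor $u(\theta):=\bigotimes_{s\in I}J_s(\theta)$ in monomials. Its coefficient vectors span a space $\mathcal V$ of dimension at most $D$, and $u(\theta)\in\mathcal V$ for every $\theta$. If $\mathcal V=\{0\}$, any $Q$ works. Otherwise, let $\Pi$ be the orthogonal projector onto $\mathcal V$ and set
$$Q(\mathbf t):=\frac1{\dim\mathcal V}\sum_{\mathbf c\in[n]^I}\Pi_{(\mathbf t,\mathbf c),(\mathbf t,\mathbf c)}.$$
This is a probability distribution because $\operatorname{tr}\Pi=\dim\mathcal V$.

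For $u\in\mathcal V$ and any coordinate $j$, Cauchy–Schwarz gives $u_j^2=(\Pi u)_j^2\le\Pi_{j,j}\|u\|^2$. Summing over $\mathbf c$ yields
$$\prod_s\|J_{s,t_s}(\theta)\|^2\le D\,Q(\mathbf t)\prod_s\|J_s(\theta)\|^2,$$
which proves the lemma. ∎

Theorem 4.1 follows by applying Lemma B.2 to $J_A$. ∎

**Proof of Corollary 4.2.** Draw distinct positions $s_1,\dots,s_m$ uniformly, and draw $j$ uniformly in $[m]$. Use the reader for $I=\{s_1,\dots,s_m\}$. Let $\hat p_{s_j}$ be the law of $t_{s_j}$ under $Q_A$, conditionally on the independently sampled $t_{s_1},\dots,t_{s_{j-1}}$. The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(p_{s_j}\|\hat p_{s_j})\le\log\Gamma .$$
Given $j$ and $(s_k)_{k\ne j}$, the position $s_j$ is uniform among the $T-m+1$ remaining ones, and the samples used are independent of it. The procedure returns the vector $\hat p_{s_j}$ for each of these possible values. ∎

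## C. Proof of Theorem 4.3

**Behrend's theorem.** There is an absolute constant $C_0$ such that, for every $k\ge1$, the set $\{0,\dots,k-1\}$ has a subset of size at least $ke^{-C_0\sqrt{\log k}}$ in which $\eta+\eta_1=2\eta_0$ implies $\eta=\eta_1=\eta_0$.

### C.1. One layer

Consider tokens divided into $M$ columns of equal size. Each token has a scalar state $y_t$ that vanishes on the document.

We say that given biases *realize* a permutation $\varphi$ of the columns if, for every choice of one sender and one receiver in each column, there are affine token-wise maps with two properties:

- All keys and all new states vanish on the document.
- The new state of the receiver in column $\varphi(c)$ has the same differential as the old state of the sender in column $c$.

Since the keys vanish, the attention maps on the document depend only on the biases.

**Lemma C.1 (One-layer routing).** *There is an absolute constant $C_1$ such that, for every power of two $M\le W^2$, some biases realize at least $(Me^{-C_1\sqrt{\log M}})^M$ permutations.*

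*Proof.* If $M<2^{10}$, the identity suffices when $C_1$ is large. To realize it, let one head attend uniformly within each column. The sender puts $y_t$ in a value coordinate, all other values vanish, and the receiver rescales.

*Parameters.* Now let $M\ge2^{10}$, and let $n_0$ be the largest power of two that is at most $\sqrt M/32$. Since $W\le8K\lfloor d_{\rm att}/2\rfloor d_{\rm out}$, we can write $n_0=hg$ with powers of two
$$h\le K,\qquad g\le\lfloor d_{\rm att}/2\rfloor d_{\rm out}.$$
Take a Behrend set $B\subset[0,g/2)$ and shrink it until $|B|$ is a power of two. Then $|B|\ge\frac g4e^{-C_0\sqrt{\log g}}$. Sums of two elements of $B$ are less than $g$, so the Behrend property holds modulo $g$, and doubling is injective on $B$ modulo $g$.

Let $V:=\mathbb Z_h\times B\times\{\pm1\}$ be the set of *labels*. The number $hg|V|$ is a power of two and is at most $2n_0^2\le M$. Split the columns into blocks of this size, and treat the blocks independently. Split each block into groups of $|V|$ columns, indexed by $(a,x)\in\mathbb Z_h\times\mathbb Z_g$.

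*Biases.* In head $i\in\mathbb Z_h$, a token of group $(a,x)$ has bias $0$ toward every token of the groups $(a+i,x+2\eta_0)$, $\eta_0\in B$. Its other biases are $-\infty$. Unused heads have zero biases, keys and values.

*Token-wise maps.* Fix an injection $c\mapsto(j(c),j'(c))$ from $\mathbb Z_g$ into $[\lfloor d_{\rm att}/2\rfloor]\times[d_{\rm out}]$. Let $\mathbf u_{j,\sigma}$, for $\sigma=\pm1$, be distinct standard basis vectors of $\mathbb R^{d_{\rm att}}$. Let $\mathbf w_{j'}$ be the standard basis of $\mathbb R^{d_{\rm out}}$.

Each group chooses two bijections from its columns to $V$, one for sending and one for receiving.

- A sender $t$ in group $(a,x)$ with label $(i,\eta,\sigma)$ uses channel $c=x-\eta$. In head $i$, it sets $v_t=\sigma\mathbf w_{j'(c)}$ and $k_t=\sigma y_t\mathbf u_{j(c),\sigma}$.
- A receiver $s$ in group $(a,x)$ with label $(i,\eta,\sigma)$ uses channel $c=x+\eta$. In head $i$, it sets $q_s=\mathbf u_{j(c),\sigma}$ and reads coordinate $j'(c)$ of $\tilde v_s$.

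All other queries, keys, values and new states are zero.

*Verification.* On the document the keys vanish, so every allowed token receives the same attention $\alpha>0$. In each group and head, the values cancel in pairs. Hence $\tilde v_s=0$. Values and queries are constant, so
$$\mathrm d\tilde v_s=\frac{\alpha}{\sqrt{d_{\rm att}}}\sum_{t\text{ allowed}}v_t\,q_s^\top\mathrm dk_t .$$
Up to the factor $\alpha/\sqrt{d_{\rm att}}$, the coordinate read by $s$ is the sum of $\mathrm dy_t$ over the allowed senders that have the same head, sign and channel as $s$.

Such a sender belongs to a group $(a+i,x+2\eta_0)$ and has a label $(i,\eta_1,\sigma)$ with
$$x+2\eta_0-\eta_1=x+\eta\pmod g .$$
The Behrend property forces $\eta_0=\eta_1=\eta$, so exactly one sender contributes. The receiver takes $\sqrt{d_{\rm att}}/\alpha$ times the coordinate as its new state.

The map $((a,x),(i,\eta,\sigma))\mapsto((a+i,x+2\eta),(i,\eta,\sigma))$ is a bijection. We have therefore realized a permutation of the columns.

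*Counting.* A block has $(|V|!)^{2hg}$ choices of labels. The permutation determines $(i,\eta)$ for each matched pair of columns. Only the signs remain, and they account for a factor $2^{hg|V|/2}$. Using $k!\ge(k/e)^k$ and multiplying over the blocks, we obtain at least
$$\Big(\frac{|V|^2}{\sqrt2\,e^2}\Big)^M$$
permutations. Finally, $|V|=2h|B|\ge\frac{\sqrt M}{128}e^{-C_0\sqrt{\log M}}$. ∎

### C.2. Composing the layers

Let $\kappa:=T/m$. Choose powers of two $M_1,\dots,M_L\le W^2$ and then $\kappa_1,\dots,\kappa_{L-1}\le\kappa$. Choose them in this order, each as large as possible subject to the product of all of them being at most $m$.

Name the tokens $(c,u)$, where the column $c$ is a string of $\log_2m$ bits and $u$ is a string of $\log_2\kappa$ bits. Inside $c$, reserve disjoint fields $X_\ell$ of $\log_2M_\ell$ bits and $Y_\ell$ of $\log_2\kappa_\ell$ bits. A *line* of a field is a maximal set of columns that agree outside this field.

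Start from the states $y_t=e_t-1$. We route $m$ signals, always keeping one per column.

1. Choose a source token in each column. There are $\kappa^m$ choices.
2. In layer $\ell$, apply Lemma C.1 independently on each $X_\ell$-line. The senders are the tokens that hold the signals.
3. For $\ell<L$, choose any permutation $\varphi_\ell$ of the columns that preserves each $Y_\ell$-line. There are $(\kappa_\ell!)^{m/\kappa_\ell}\ge(\kappa_\ell/e)^m$ choices. The receiver of column $c$ in layer $\ell$ is $(c,u)$, where $u$ is the $Y_\ell$ field of $\varphi_\ell(c)$ followed by zeros.
4. After layer $\ell<L$, rename every token by exchanging its field $Y_\ell$ with the first $\log_2\kappa_\ell$ bits of $u$. The signal received in column $c$ is now in column $\varphi_\ell(c)$.
5. In layer $L$, the receivers are the tokens $(c,0)$, which output their states. We choose the initial names so that these tokens form $I$.

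The renaming in step 4 only specifies how later biases are indexed, and it is the same for all choices. All these models therefore have the same attention maps on the document. In each of them, $\mathrm df_s=\mathrm de_{\pi(s)}$ for an injection $\pi$.

Each of the $2L-1$ column permutations changes only its own field. The first and last columns of a signal thus determine all its intermediate columns. Hence $\pi$ determines the sources and all these permutations. With $\Omega:=\kappa\prod_\ell M_\ell\prod_\ell\kappa_\ell$, we get
$$\frac1m\log|\mathcal P|\ge\log\Omega-C_1\sum_\ell\sqrt{\log M_\ell}-\#\{\ell:\kappa_\ell>1\}. \tag{6}$$

Note that $\log\Omega\le H$. Call $M_\ell$ *full* if $M_\ell>W^2/2$, and let $L'$ be the number of full indices. Then $L'\log W\le H$. By the greedy choice, at most one $M_\ell$ is neither full nor equal to $1$.

If $L'<L$, then $\Omega=T$ and all $\kappa_\ell$ equal $1$. If $L'=L$, then either $\Omega=T$ or $\Omega\ge(\kappa W^2/2)^L$. In all cases, the right side of (6) is at least
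$$H-L'\big(1+\log2+C_1\sqrt{2\log W}\big)-C_1\sqrt H .$$
The theorem follows from $L'\le H/\log W$ and $H\ge\log\min(W,T)$. ∎

### C.3. Routing through the values

The construction has a simpler variant, with $W_0\ge2$ in place of $W$ and no condition on $d_{\rm att}$. In Lemma C.1, take $g\le d_{\rm out}$, remove the signs from the labels, and set all keys identically to zero. A sender on channel $c$ puts $y_t$ in coordinate $c$ of its value, and a receiver on channel $c$ reads that coordinate.

The same Behrend argument isolates one sender for each receiver. Distinct labelings now give distinct permutations, so the count holds after adjusting $C_1$. Section C.2 is unchanged. In the resulting models, **attention is the same on every document**, and $f_s=e_{\pi(s)}-1$ identically.

## D. Proof of Theorem 5.1

Here $I=[T]$, $n=1$ and $U_t=e_t-\bar e_t$.

**Limit coefficients.** Let $z^{t\to b}$ denote $z$ with coordinate $t$ set to $b$. For $z$ with independent Bernoulli$(u)$ coordinates, define
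$$\psi^u_{s,t}:=\mathbb E\big[F_s(z^{t\to1})-F_s(z^{t\to0})\big],\qquad\psi:=\int_0^16u(1-u)\,\psi^u\,\mathrm du .$$
We claim that $\beta=\psi P$, where $P:=\mathrm{Id}-\mathbf 1\mathbf 1^\top/T$.

Subtract the normal equations for two tokens $t\ne t'$. Since LIME's sampling is exchangeable, this gives
$$\beta_{s,t}-\beta_{s,t'}=\mathbb E[F_s\mid z_t=1,z_{t'}=0]-\mathbb E[F_s\mid z_t=0,z_{t'}=1].$$
LIME's mask is a uniform mixture over $u$ of Bernoulli$(u)$ masks, conditioned on $z\ne\mathbf 1$. Under either conditioning in the display, $u$ has density $6u(1-u)$, and the other coordinates are independent Bernoulli$(u)$. Expanding over $(z_t,z_{t'})$ shows that the right side equals $\psi_{s,t}-\psi_{s,t'}$. Centering proves the claim.

**Reduction to gradients.** We write finite differences as integrals of derivatives, in the spirit of Owen (1972) and Sundararajan et al. (2017). Put $\delta:=N^{-1/2}\le1/2$.

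Draw $u$ with density $6u(1-u)$, and then a Bernoulli$(u)$ mask $z$. Let $S$ contain each position independently with probability $\delta$. Obtain $Z$ from $z$ by redrawing the coordinates in $S$ independently and uniformly in $[0,1]$. Set
$$Y:=\delta^{-1}\,\nabla F(Z)\,\mathrm{diag}(\mathbf 1_S).$$
By the fundamental theorem of calculus,
$$\mathbb E[Y_{s,t}\mid u]=\mathbb E\big[F_s(Z^{t\to1})-F_s(Z^{t\to0})\mid u\big].$$

Given $u$, the variables $\chi_t:=\mathbf 1_{t\notin S}(z_t-u)$ are independent and centered, with variance $\lambda:=(1-\delta)u(1-u)$. They satisfy
$$\mathbb E\big[(F_s(Z)-F_s(z))\chi_t\mid u\big]=\lambda\big(\mathbb E[Y_{s,t}\mid u]-\psi^u_{s,t}\big).$$
Bessel's inequality, summed over $s$, and the Lipschitz condition give
$$\lambda\,\big\|\mathbb E[Y\mid u]-\psi^u\big\|_F^2\le\mathbb E\big[\|F(Z)-F(z)\|^2\mid u\big]\le\Lambda^2\delta T/3 .$$
By Jensen's inequality over $u$, we get $\|\mathbb EY-\psi\|_F^2\le4\Lambda^2\delta T$. Each column of $\nabla F$ has norm at most $\Lambda$, so $\mathbb E\|Y\|_F^2\le\Lambda^2T/\delta$.

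Let $\hat\beta$ be the average of $N$ independent copies of $YP$. Since $P$ is an orthogonal projector,
$$\mathbb E\|\hat\beta-\beta\|_F^2\le\frac{5\Lambda^2T}{\sqrt N},\qquad\mathbb E\|\hat\beta\|_F^2\le\Lambda^2T\sqrt N. \tag{7}$$

**Chain structure.** For part (b), apply Lemma B.1 at each of the $N$ masks, with disjoint sets of variables. This shows that $\hat\beta$ is a value of a $(W,N)$-chain matrix determined by the masks and their attention maps.

For part (a), the differentials $\mathrm d\alpha_{s,t}$ are also known. In the proof of Lemma B.1, let $\mu_t^b\in\mathbb R^{W_0}$ collect the $\mathrm dv_t$ of all heads, and let $r_s^b$ collect the $\mathrm d\tilde v_s$. Equation (5) still holds, and (4) becomes
$$r^b_{s,c}=\sum_t\alpha^{(b,i(c))}_{s,t}\mu^b_{t,c}+\sum_t\big(\mathrm d\alpha^{(b,i(c))}_{s,t}\big)\,v^b_{t,c}.$$
Add the $TW_0$ numbers $v^b_{t,c}$ to the variables of class $(0,b)$. Each Jacobian is then a value of a known $(W_0,2)$-chain matrix. Hence $\hat\beta$ is a value of a known $(W_0,2N)$-chain matrix.

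In either case, Lemma B.2 applies with a factor at most $\Gamma_1^T$, where
$$\Gamma_1:=(16N)^{L+1}w^{2L},$$
with $w=W_0$ for (a) and $w=W$ for (b).

**The predictor.** For $E\subseteq[T]$, replace each row $s\in E$ of the chain matrix by $\theta_s\mathbf 1^\top$. Here $\theta_s$ is the variable $\Theta_s^{0,L+1}$ of the first mask, which occurs in no other row. The result is again a chain matrix with the same parameters. Let $Q^E$ be its distribution from Lemma B.2, and set $\hat Q:=2^{-T}\sum_EQ^E$.

Let $\pi$ be a $\rho$-rationale, and take $E:=\{s:|\hat\beta_{s,\pi(s)}|<\rho/2\}$. By (7) and the choice of $N$,
$$\mathbb E|E|\le\frac{20\Lambda^2T}{\rho^2\sqrt N}\le\frac T{\log T}.$$
Evaluate the modified matrix at the variables that produce $\hat\beta$, except that $\theta_s=1$ for $s\in E$. Lemma B.2 gives
$$\hat Q(\pi)\ge(2\Gamma_1)^{-T}\,T^{-|E|}\prod_{s\notin E}\frac{\rho^2}{4\|\hat\beta_s\|^2}.$$
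Take logarithms, and use Jensen's inequality and (7):
$$\mathbb E\Big[-\frac1T\log\hat Q(\pi)\Big]\le\log(2\Gamma_1)+1+\log\Big(1+\frac{4\Lambda^2\sqrt N}{\rho^2}\Big).$$
Since $4\Lambda^2\sqrt N/\rho^2\le N$ and $2e(1+N)\le16N$, the right side is at most
$$2L\log w+(L+2)\log(16N).$$
This proves (b). For (a), let $Q:=\mathbb E\hat Q$, where the expectation is over the masks. This distribution depends only on $z\mapsto A(z)$, and $-\log Q(\pi)\le\mathbb E[-\log\hat Q(\pi)]$.

**The lower bound.** Use the models of Section C.3 with $m=T$, $e_t=1$ and $\bar e_t=0$. Then $F_s(z)=z_{\pi(s)}-1$ for a permutation $\pi\in\mathcal P$. Thus $F$ is $1$-Lipschitz and $\beta_{s,\pi(s)}=1-1/T\ge1/2$.

All these models have the same function $z\mapsto A(z)$, and hence receive the same $Q$. Some $\pi\in\mathcal P$ has $Q(\pi)\le1/|\mathcal P|$, which proves (c). ∎
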